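# A Truncated Penalized Fischer-Burmeister Merit Function and Its Global Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalized Fischer-Burmeister merit function is known to give a global error bound for complementarity problems with a uniform P-function. We modify this function away from the solution set, keeping its differentiability and the property that stationary points solve $P_0$-problems. For the new function, a local error bound implies a global one for every $P_0$-problem with a nonempty and bounded solution set and for every solvable $P_*$-problem, in particular for every solvable monotone problem. For semialgebraic problems in these two classes, a global Hölder error bound holds with no further assumption. We also show that, in dimension $n\ge3$, no differentiable function of $x$ and $F(x)$ with the same stationary point property gives a global error bound for all solvable linear $P_0$-problems.

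**Key Words:** Nonlinear complementarity problem, merit function, global error bound, $P_0$-function.

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, we consider the nonlinear complementarity problem NCP($F$),
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
Its solution set is denoted by $S$, and the distance from $x$ to $S$ by $d(x)$. Chen, Chen and Kanzow [5] proposed the penalized Fischer-Burmeister function
$$\phi_\lambda(a,b):=\lambda\big(a+b-\sqrt{a^2+b^2}\big)+(1-\lambda)a_+b_+,\qquad \lambda\in(0,1).$$
It defines an operator $\Phi_\lambda$ with components $\phi_\lambda(x_i,F_i(x))$ and a merit function $\Psi_\lambda:=\frac12\|\Phi_\lambda\|^2$. They showed that a stationary point of $\Psi_\lambda$ is a solution if the Jacobian of $F$ there is a $P_0$-matrix. They obtained bounded level sets for uniform P-functions and for strictly feasible monotone problems. For uniform P-functions they also proved the global error bound $d(x)^2\le\tau\Psi_\lambda(x)$ [5, Theorem 9]; see [9] for a related result.

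Global error bounds are also known for linear problems with an $R_0$-matrix [12], for monotone linear problems [13], and for $R_0$-type and certain monotone nonlinear problems [4]. For polynomial data, the natural residual gives Hölder bounds on compact sets, but global bounds only under additional conditions [15]. Problems with a $P_0$-function and a nonempty bounded solution set are stable [6, 8, 17] and can be solved by regularization [7, 19]. However, we know of no published merit function for this class that gives a global error bound and has only solutions as stationary points. As we shall see, the bound $d^2\le\tau\Psi_\lambda$ can fail even for a monotone problem with an R-regular solution.

This leads us to the following modification of $\Psi_\lambda$. Let
$$\omega(t):=\begin{cases}1&\text{if }t\le1,\\ (2-t)^2(2t-1)&\text{if }1<t<2,\\ 0&\text{if }t\ge2,\end{cases}\qquad\quad \psi^\pm(a,b):=\tfrac12\big(\phi_\lambda(a,b)_\pm\big)^2,$$
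where $t_\pm:=\max\{\pm t,0\}$. The function $\omega$ is nonincreasing and has a Lipschitzian derivative. The *truncated residual* $\theta(x)$ is the unique solution $t$ of the scalar equation
$$t=H(t,x):=\omega(2t)\sum_{i=1}^n\Big[\psi^+(x_i,F_i(x))+\omega(te^{x_i})\,\psi^-(x_i,F_i(x))\Big].\tag{1}$$
Thus a negative value of $F_i(x)$ is ignored when $x_i$ is large. This resembles the artificial upper bounds used in [1], except that here the bound is set by the residual itself.

For $x\neq0$, let $N(x)$ be the unique $t>0$ with
$$\sum_{i=1}^n(|x_i|-t)_+^2=t^2,\tag{2}$$
and let $N(0):=0$. This is a smooth substitute for the maximum norm. The new merit function is
$$\Psi(x):=w(x)\theta(x)+(1-w(x))N(x)^2,\qquad w:=\omega(\sigma/3),\quad \sigma:=\theta e^{N}.\tag{3}$$
It is computed from $x$ and $F(x)$ alone, and none of its constants depends on the problem.

Recall that $F$ is a $P_0$-function if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $p_i:=(x_i-y_i)(F_i(x)-F_i(y))\ge0$. Its Jacobians are then $P_0$-matrices [14]. It is a $P_*$-function if there is a $K\ge1$ with $\sum_i(p_i)_-\le K\sum_i(p_i)_+$ for all $x,y$. Monotone functions are $P_*$-functions with $K=1$, and $P_*$-functions are $P_0$-functions. Our error bounds concern problems satisfying one of the following conditions:

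**(A)** $F$ is a $P_0$-function, and $S$ is nonempty and bounded.

**(B)** $F$ is a $P_*$-function, and $S$ is nonempty.

The main result, Theorem 6, states that under (A) or (B) a local error bound for $\Psi_\lambda$ yields a global one for $\Psi$.

We write $\|\cdot\|$ for the Euclidean norm and $r(x):=\|\min\{x,F(x)\}\|$ for the natural residual. A mapping is called $LC^1$ if it has a locally Lipschitzian derivative.

## 2 Properties of the New Merit Function

We begin with some elementary facts. The function $\phi_\lambda$ is nondecreasing in each argument and has the sign of $\min\{a,b\}$. Wherever it is nonzero, it is smooth and both partial derivatives are positive. Directly from its definition,
$$(1-\lambda)a_+b_+\le|\phi_\lambda(a,b)|,\qquad \lambda(a_-+b_-)\le|\phi_\lambda(a,b)|,\qquad |\phi_\lambda(a,b)|\le2|b|\ \text{ if }b<0\le a.\tag{4}$$
Tseng's estimate for the Fischer-Burmeister function [20] gives
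$$\lambda(2-\sqrt2)\,|\min\{a,b\}|\le|\phi_\lambda(a,b)|\le(2+\sqrt2+|a|+|b|)\,|\min\{a,b\}|.\tag{5}$$

**Lemma 1** *The functions $\psi^\pm$ are $LC^1$. The function $N$ is positively homogeneous and satisfies $\frac12\|x\|_\infty\le N(x)\le\|x\|_\infty$. It is $LC^1$ on $\mathbb R^n\setminus\{0\}$, with*
$$\partial_iN(x)=\frac{\operatorname{sign}(x_i)\,(|x_i|-N(x))_+}{N(x)+\sum_j(|x_j|-N(x))_+}.\tag{6}$$
*Moreover, $N^2$ has a Lipschitzian gradient on $\mathbb R^n$.*

**Proof.** Since $\phi_\lambda$ is locally Lipschitzian, $\psi^\pm$ is differentiable with zero gradient on its zero set. Elsewhere its gradient is $\phi_\lambda\nabla\phi_\lambda$, so the gradient is continuous. Off the zero set, the Hessian is $\nabla\phi_\lambda\nabla\phi_\lambda^T+\phi_\lambda\nabla^2\phi_\lambda$. It is bounded on bounded sets, because there $\phi_\lambda=O(\|(a,b)\|)$ and $\nabla^2\phi_\lambda=O(1/\|(a,b)\|)$. Hence $\psi^\pm$ is $LC^1$.

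Let $x\ne0$. The left side of (2) minus the right side is $LC^1$ in $(t,x)$. It is positive at $t=0$, negative at $t=\|x\|_\infty$, and has a negative $t$-derivative for $t>0$. So $N(x)$ is well defined and at most $\|x\|_\infty$. The implicit function theorem gives (6) and the $LC^1$ property. Homogeneity and the inequality $\|x\|_\infty-N(x)\le N(x)$ follow from (2). Finally, $\nabla(N^2)$ is positively homogeneous of degree one and Lipschitzian on the unit sphere, hence on $\mathbb R^n$. □

The next result collects the properties of $\Psi$ that hold for every $F$.

**Proposition 2** *The following statements hold:*

1. *Equation (1) has a unique solution $\theta(x)$. It lies in $[0,1)$ and vanishes exactly on $S$.*
2. *$\theta$ and $\Psi$ are continuously differentiable. They are $LC^1$ if $F$ is $LC^1$.*
3. *$\Psi=\theta$ where $\sigma\le3$, and $\Psi=N^2$ where $\sigma\ge6$. Everywhere, $\theta\le\Psi\le\max\{1,N^2\}$. In particular, $\Psi$ vanishes exactly on $S$.*
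4. *$\Psi(x)=\Psi_\lambda(x)$ whenever $\Psi_\lambda(x)\le\frac12e^{-\|x\|_\infty}$, and hence in a neighbourhood of $S$.*
5. *Let $\eta\in(0,1)$. If $\theta(x)\ge\eta$ or $\sigma(x)\ge6$, then*
$$\max\{1,\|x\|_\infty\}\le 2\eta^{-1/2}\log(6/\eta)\,\Psi(x)^{1/2}.$$

**Proof.** The function $H$ is nonnegative, continuously differentiable and nonincreasing in $t$. Moreover, $H(0,x)=\Psi_\lambda(x)$ and $H(1,x)=0$. This gives Result 1.

Since $1-\partial_tH\ge1$, the implicit function theorem yields
$$\nabla\theta(x)=\frac{\nabla_xH(\theta(x),x)}{1-\partial_tH(\theta(x),x)}.\tag{7}$$
Near $x=0$ we have $\sigma<3$ and thus $\Psi=\theta$. Result 2 now follows from Lemma 1.

As $\theta<1$, we have
$$\sigma\ge3\ \Longrightarrow\ N>\log3>1>\theta,\tag{8}$$
which gives Result 3. In the situation of Result 4, all cutoff factors in (1) equal one at $t=\Psi_\lambda(x)$. Hence $\theta(x)=\Psi_\lambda(x)$, and $\sigma(x)\le\frac12$.

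For Result 5, suppose first that $\sigma(x)\ge6$. Then $\Psi(x)^{1/2}=N(x)\ge\frac12\max\{1,\|x\|_\infty\}$ by (8), which suffices. Otherwise $\theta(x)\ge\eta$ and $\sigma(x)<6$. Then $\|x\|_\infty\le2N(x)<2\log(6/\eta)$ and $\Psi(x)\ge\eta$. □

Put $\Phi:=(\Psi/\Psi_\lambda)^{1/2}\Phi_\lambda$, where the scalar factor is taken to be one on $S$. Then $\Psi=\frac12\|\Phi\|^2$. The factor is positive, continuously differentiable ($LC^1$ if $F$ is), and equal to one near $S$. Therefore the semismoothness and nonsingularity results [5, Theorems 2 and 6] carry over to $\Phi$. The stationary point result carries over as well.

**Theorem 3** *If $\nabla\Psi(x)=0$ and $F'(x)$ is a $P_0$-matrix, then $x$ solves NCP($F$).*

**Proof.** Let $x\notin S$ and let $F'(x)$ be a $P_0$-matrix. We show that $\nabla\Psi(x)\ne0$. We have $0<\theta<1$, so (7) gives $\nabla\theta=c\,(u+F'(x)^Tv)$ with $c>0$ and
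$$u_i=\partial_a\psi^++\omega(\theta e^{x_i})\,\partial_a\psi^-+\theta e^{x_i}\omega'(\theta e^{x_i})\,\psi^-,\qquad v_i=\partial_b\psi^++\omega(\theta e^{x_i})\,\partial_b\psi^- .$$
Here $\psi^\pm$ and their derivatives are evaluated at $(x_i,F_i(x))$. With $z:=\Phi_\lambda(x)$, there are three types of indices:

- If $z_i>0$, then $u_i>0$, $v_i>0$ and $x_i>0$.
- If $z_i<0$ and $\theta e^{x_i}<2$, then $u_i<0$ and $v_i<0$.
- Otherwise $u_i=v_i=0$, and the $i$th summand in (1) vanishes.

Since $\theta>0$, not all indices are of the third type. Thus $v\ne0$.

If $\sigma\le3$, then $\nabla\Psi=\nabla\theta$. If $\sigma>3$, then
$$\nabla\Psi=(w+se^N)\nabla\theta+\big(2N(1-w)+s\sigma\big)\nabla N,\qquad s:=-\tfrac13\omega'(\sigma/3)(N^2-\theta),$$
and $s\ge0$ by (8). For $\sigma\ge6$ this reduces to $\nabla\Psi=2N\nabla N$, which is nonzero because $x^T\nabla N=N>0$.

Let $3<\sigma<6$. Both coefficients above are then positive. If $v_i>0$, then $x_i>0$, so $\partial_iN\ge0$. If $v_i<0$, then $\theta e^{x_i}<2<\theta e^N$. Hence $x_i<N$, and $\partial_iN\le0$ by (6).

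Consequently, whenever $\sigma<6$,
$$\nabla\Psi=\tilde c\,(\tilde u+F'(x)^Tv),\qquad\text{where }\tilde c>0\text{ and }\tilde u_iv_i>0\text{ for all }i\text{ with }v_i\ne0 .$$
Since $F'(x)^T$ is a $P_0$-matrix, some index has $v_i\ne0$ and $v_i(F'(x)^Tv)_i\ge0$. For this index, $v_i\,\partial_i\Psi(x)>0$. □

We now turn to error bounds, for which we must show that the truncation discards little. Under (A), it is known that the residual stays away from zero outside each neighbourhood of $S$; see [6, 8, 17]. We refine the degree argument of Gowda and Sznajder [8] and Ravindran and Gowda [17] in order to locate a large component.

**Lemma 4** *Let $F$ be a $P_0$-function. Let $U$ be a bounded open set that contains a solution $x^*$ and has no solution on its boundary. Put $m:=\min_{\partial U}\|\Phi_\lambda\|_\infty>0$ and $R:=\max_{x\in\overline U}\|x\|_\infty$. Then, for every $\bar x\notin U$, the vector $z:=\Phi_\lambda(\bar x)$ has a component such that*
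$$z_i\ge m,\qquad\text{or}\qquad z_i\le-m\ \text{ and }\ \bar x_i\le R .$$

**Proof.** Since $\phi_\lambda$ is nondecreasing in both arguments, $\Phi_\lambda$ is a $P_0$-function. Call a mapping $h(x)=(h_1(x_1),\dots,h_n(x_n))$ admissible if each $h_i:\mathbb R\to\mathbb R$ is continuous and strictly increasing, and $\|h\|_\infty<m$ on $\overline U$. For such an $h$, the mapping $\Phi_\lambda+h$ is injective on $\mathbb R^n$. By homotopy invariance,
$$\deg(\Phi_\lambda+h,U,0)=\deg(\Phi_\lambda,U,0).$$
A continuous injective mapping has degree $\pm1$ at each point of the image of $U$ [11, Chapter 3]. Taking $h(x)=\varepsilon(x-x^*)$ with small $\varepsilon>0$, we see that the degree above is nonzero. Hence, for every admissible $h$, the mapping $\Phi_\lambda+h$ has exactly one zero, and this zero lies in $U$.

Suppose that the assertion fails at $\bar x$. Then each index satisfies either $|z_i|<m$, or $z_i\le-m$ and $\bar x_i>R$. In these two cases define, respectively,
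$$h_i(t):=\varepsilon(t-\bar x_i)-z_i,\qquad\quad h_i(t):=\varepsilon(t-\bar x_i)-z_i\,\frac{(t-R)_+}{\bar x_i-R}.$$
This $h$ is admissible for small $\varepsilon>0$. But $\Phi_\lambda(\bar x)+h(\bar x)=0$ and $\bar x\notin U$, a contradiction. □

**Proposition 5** *Under (A) or (B), there are $\eta_0\in(0,\frac12]$ and $C\ge1$ such that, for all $x\in\mathbb R^n$,*
$$\theta(x)<\eta_0\ \Longrightarrow\ \Psi_\lambda(x)\le C\,\theta(x).$$
*Under (A), for any bounded open set $U\supset S$, one can choose $C=1$ and $\eta_0$ such that $\theta\ge\eta_0$ outside $U$.*

**Proof.** Assume (A). Take $m$ and $R$ from Lemma 4, and put $\eta_0:=\min\{\frac12,e^{-R},\frac12m^2\}$. Let $\theta(x)<\eta_0$. Then $\omega(2\theta)=1$, and $\omega(\theta e^{x_i})=1$ whenever $x_i\le R$. If $x\notin U$, Lemma 4 provides a summand in (1) that is at least $\frac12m^2$, which is impossible. So $x\in U$, all cutoff factors equal one, and $\theta(x)=\Psi_\lambda(x)$.

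Assume (B). Fix $x^*\in S$, and put $y^*:=F(x^*)$, $\rho:=\max\{\|x^*\|_\infty,\|y^*\|_\infty\}$ and $\eta_0:=e^{-\rho-2}$. Let $\theta=\theta(x)<\eta_0$, and write
$$y:=F(x),\quad z:=\Phi_\lambda(x),\quad p_i:=(x_i-x_i^*)(y_i-y_i^*),\quad D:=\{i\mid z_i<0,\ \theta e^{x_i}>1\}.$$
By (1), $\sum_{i\notin D}z_i^2\le2\theta\le1$.

For $i\in D$ we have $x_i>\rho+2$ and therefore $y_i<0$. By (4), $-p_i\ge2|y_i|\ge|z_i|$. For $i\notin D$, we use $x_i^*y_i^*=0$, (4) and $|z_i|\le1$ to obtain
$$p_i\le(x_i)_+(y_i)_++(x_i)_-(y_i)_-+\rho\big((x_i)_-+(y_i)_-\big)\le C_1|z_i|,\qquad C_1:=\frac1{1-\lambda}+\frac1{\lambda^2}+\frac\rho\lambda .$$
The $P_*$-property now gives
$$\sum_{i\in D}|z_i|\le\sum_i(p_i)_-\le K\sum_i(p_i)_+\le KC_1\sum_{i\notin D}|z_i|\le KC_1\sqrt{2n\theta}.$$
Hence $\Psi_\lambda(x)\le(1+nK^2C_1^2)\,\theta$. □

We can now prove the main result.

**Theorem 6** *Let (A) or (B) hold. Suppose that there are $\kappa,\delta>0$ and $\gamma\in(0,\frac12]$ such that*
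$$d(x)\le\kappa\,\Psi_\lambda(x)^\gamma\quad\text{whenever }\Psi_\lambda(x)\le\delta.\tag{9}$$
*Then there is a $\tau>0$ such that*
$$d(x)\le\tau\big(\Psi(x)^\gamma+\Psi(x)^{1/2}\big)\quad\text{for all }x\in\mathbb R^n.\tag{10}$$
*Under (A), it suffices that the inequality in (9) holds in a neighbourhood of $S$.*

**Proof.** Fix $x^*\in S$ and put $\eta:=\min\{\eta_0,\delta/C\}$. If $\theta(x)<\eta$, Proposition 5 gives $\Psi_\lambda(x)\le C\theta(x)\le\delta$. Since $\theta\le\Psi$, it follows that $d(x)\le\kappa C^\gamma\Psi(x)^\gamma$. If $\theta(x)\ge\eta$, Result 5 of Proposition 2 gives
$$d(x)\le\|x\|+\|x^*\|\le2(\sqrt n+\|x^*\|)\,\eta^{-1/2}\log(6/\eta)\,\Psi(x)^{1/2}.\tag{11}$$
This proves (10). For the last statement, let the inequality hold on a bounded open set $U\supset S$. By Lemma 4, $\Psi_\lambda\ge\frac12m^2$ outside $U$. So (9) holds with $\delta=\frac14m^2$. □

Under (A), the constant $\tau$ obtained in this proof depends on $F$ only through its values on $\overline U$. Apart from the $P_0$-property, nothing is assumed about $F$ at infinity.

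For affine $F$ with $S\neq\emptyset$, Robinson's theorem [18] gives $d\le\kappa r$ wherever $r$ is sufficiently small. By (5), condition (9) then holds with $\gamma=\frac12$. In particular, $\sqrt\Psi$ is a global error bound for every solvable linear $P_*$-problem.

Under (A), the local hypothesis is also necessary, and the bound is two-sided.

**Theorem 7** *Under (A), the following statements are equivalent:*

1. *There is a $\kappa>0$ such that $d\le\kappa r$ in a neighbourhood of $S$.*
2. *There are $c_1,c_2>0$ such that $c_1d(x)^2\le\Psi(x)\le c_2d(x)^2$ for all $x\in\mathbb R^n$.*

*If $F$ is a $P_0$-function and $x^*$ is an R-regular solution, then $S=\{x^*\}$ and both statements hold.*

**Proof.** Near the compact set $S$ we have $\Psi=\Psi_\lambda$, and by (5) this function lies between two positive multiples of $r^2$. So Statement 2 implies Statement 1, and Statement 1 implies the lower bound in Statement 2 by Theorem 6. The upper bound holds near $S$ because $\Phi_\lambda$ is Lipschitzian on bounded sets. Elsewhere it follows from $\Psi(x)\le1+\|x\|^2$, since $(1+\|x\|^2)/d(x)^2$ is bounded outside each neighbourhood of $S$.

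Let $x^*$ be R-regular. By [5, Theorems 2, 6 and 7], $\Phi_\lambda$ is semismooth, all matrices in the C-subdifferential $\partial_C\Phi_\lambda(x^*)$ are nonsingular, and $\nabla\Psi_\lambda(x)=V^T\Phi_\lambda(x)$ for $V\in\partial_C\Phi_\lambda(x)$. By upper semicontinuity, these matrices $V$ have uniformly bounded inverses for $x$ near $x^*$. Semismoothness of the components gives $\Phi_\lambda(x)=V(x-x^*)+o(\|x-x^*\|)$. Hence there is a $c>0$ with
$$\|\Phi_\lambda(x)\|\ge c\|x-x^*\|,\qquad\|\nabla\Psi_\lambda(x)\|\ge c\|\Phi_\lambda(x)\|\qquad\text{near }x^*.\tag{12}$$
Lemma 4, applied to a small ball around $x^*$, shows that $S=\{x^*\}$. Statement 1 follows from (12) and (5). □

A uniform P-function has P-matrix Jacobians, so its solution is R-regular. Thus Theorem 7 covers all problems treated in [5, Theorem 9].

For semialgebraic data, no local hypothesis is needed at all. This includes every solvable monotone polynomial problem, whether or not it is strictly feasible.

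**Theorem 8** *Suppose that $F$ is semialgebraic and (A) or (B) holds, or that $F$ is real analytic and (A) holds. Then (10) holds for some $\tau>0$ and $\gamma\in(0,\frac12]$.*

**Proof.** In the analytic case, $d$ and $\Psi_\lambda$ are continuous subanalytic functions with the same zeros. The Łojasiewicz inequality [2] gives $d\le\kappa\Psi_\lambda^\gamma$ on a compact neighbourhood of $S$, and we may decrease $\gamma$ so that $\gamma\le\frac12$. Now Theorem 6 applies.

In the semialgebraic case, $d$ and $\Psi_\lambda$ are continuous and semialgebraic. By [3, Section 2.6], $d^p=g\Psi_\lambda$ for an integer $p\ge1$ and a continuous semialgebraic function $g$, and such a function grows at most polynomially. Thus there are $c,k>0$ with
$$d(x)^p\le c\,(1+\|x\|)^k\,\Psi_\lambda(x)\quad\text{for all }x .$$
Let $x\notin S$. If $\theta(x)\ge\eta_0$ or $\sigma(x)\ge6$, then (11) holds with $\eta=\eta_0$. Otherwise $\|x\|\le2\sqrt n\,N(x)\le2\sqrt n\log(6/\theta)$, and Proposition 5 yields
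$$d(x)^p\le cC\big(1+2\sqrt n\log(6/\theta)\big)^k\theta\le c'\theta^{1/2}\le c'\Psi(x)^{1/2},$$
with $c'$ independent of $x$. So (10) holds with $\gamma=1/(2p)$. □

As a by-product, we can describe $\Psi$ exactly at infinity. The next result may be compared with [5, Corollary 11], which concerns monotone problems.

**Corollary 9** *For a $P_0$-function $F$, the following statements are equivalent:*

1. *$S$ is nonempty and bounded.*
2. *$\Psi=N^2$ outside a bounded set.*
3. *All level sets of $\Psi$ are bounded.*

**Proof.** Under Statement 1, Proposition 5 gives $\theta\ge\eta_0$ outside a bounded set. Hence $\sigma(x)\ge6$ for large $\|x\|$, which is Statement 2. This implies Statement 3 by Lemma 1. Under Statement 3, $\Psi$ has a minimizer, which is a solution by Theorem 3, and $S$ is a level set. □

Three examples show that Theorems 7 and 8 are false for $\Psi_\lambda$ itself.

**Example 10**

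(a) Let $F(x)=(x_2+1,\,x_2+1)$. This is an affine $P_0$-function. Since $F(0)>0$, the origin is an R-regular solution. At $x=(t,-1)$ with $t\ge0$ we have $F(x)=0$. So, for *every* NCP-function $\phi$, the sum $\sum_i\phi(x_i,F_i(x))^2$ is constant on this ray, while $d(x)\to\infty$.

(b) Let $F$ be the gradient of the convex function $\log(e^{x_1+x_2}+e^{x_2^2})$. Then $F$ is monotone, and the origin is an R-regular solution because $F(0)=(\frac12,\frac12)$. At $x=(t^2,-t)$ we have $F_1(x)=1/(1+e^t)$ and $F_2(x)=O(t)$ as $t\to\infty$. Hence $\Psi_\lambda(x)=O(t^2)$, whereas $d(x)^2\ge t^4$.

(c) Let $f(x)=(\mu_1)_+^3+(\mu_2)_+^3$, where $\mu_1,\mu_2$ are the eigenvalues of $\begin{pmatrix}-x_1&x_2\\x_2&x_3\end{pmatrix}$. This function is convex and semialgebraic, and it is twice continuously differentiable [10]. For $F=\nabla f$, the solutions are the minimizers of $f$ over $x\ge0$, so $S=\{(s,0,0)\mid s\ge0\}$. At $x=(t^3,t,-1/t)$ with $t>0$ we have $F(x)=0$. Thus $\Psi_\lambda(x)=2\lambda^2/t^2\to0$, whereas $d(x)\ge t\to\infty$.

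Multiplying $\Psi_\lambda$ by a growing weight is not a remedy, since this can destroy Theorem 3. For $n=1$ and $F(x)=x-c$, the function $(1+x^2)\Psi_\lambda(x)/(2\lambda^2c^2)$ tends to $1+x^2$ uniformly on $[-1,1]$ as $c\to\infty$. For large $c$ it therefore has a local minimizer that is not a solution.

One may ask whether (A) and (B) can be merged into the single condition that $F$ is a $P_0$-function and $S\ne\emptyset$. The answer is negative, for $\Psi$ and for any other differentiable function of $x$ and $F(x)$ with the stationary point property. This is so even for linear problems, where (9) always holds.

**Theorem 11** *Let $n\ge3$. There is no differentiable function $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that, for every $F(x)=Mx+q$ with a $P_0$-matrix $M$, the function $x\mapsto\psi(x,F(x))$ has both of the following properties:*

1. *Each of its stationary points solves NCP($F$).*
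2. *If $S\ne\emptyset$, then $d$ is bounded on each level set $\{x\mid\psi(x,F(x))\le c\}$.*

**Proof.** Suppose that $\psi$ exists. Let $(a,b)$ violate the conditions $a\ge0$, $b\ge0$, $a^Tb=0$, and put $u:=\nabla_a\psi(a,b)$ and $v:=\nabla_b\psi(a,b)$. Property 1 with $q=b-Ma$ shows that $u+M^Tv\ne0$ for every $P_0$-matrix $M$. It follows that
$$u\ne0,\qquad\text{and}\qquad u_i=0\ \Longrightarrow\ v_i=0.\tag{13}$$
Indeed, the first statement is the case $M=0$. If $u_i=0\ne v_i$, let $M$ have $i$th row $-u^T/v_i$ and all other rows zero. All principal minors of $M$ vanish, yet $u+M^Tv=0$.

Let $\ell_1(t):=t-4$ and $\ell_2(t):=-t$. For $j=1,2$ and $T>0$, consider the affine mappings
$$A^j(x):=\big(\ell_j(x_2),\ 0,\ \ell_j(x_2)+\tfrac12,\ 1,\dots,1\big),$$
$$B^j(x):=\big(4\ell_j(x_2)+3+x_3/T,\ 0,\ \ell_j(x_2)+\tfrac12,\ 1,\dots,1\big).$$
Their matrices are strictly triangular after the indices 2 and 3 are interchanged, so they are $P_0$-matrices. Each of the four problems is solved by the point with $\ell_j(x_2)=0$ and all other coordinates zero.

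Every solution of NCP($A^j$) has $\ell_j(x_2)\ge0$, and hence $x_3=0$. Every solution of NCP($B^j$) has $x\ge0$ and $\ell_j(x_2)\ge-\frac12$. Hence it has $x_1=0$ and $x_i=0$ for $i\ge4$, and also $x_2\le\frac12$ if $j=2$.

Put $\ell(t):=\min\{\ell_1(t),\ell_2(t)\}=-2-|t-2|$, and define the Lipschitzian mapping
$$G(x):=\big(\min\{\ell(x_2),\ 4\ell(x_2)+3+x_3/T\},\ 0,\ \ell(x_2)+\tfrac12,\ 1,\dots,1\big).$$
The number $c:=\psi(0,G(0))$ does not depend on $T$. By Property 2, we can fix $T$ so large that $\psi(x,A^j(x))\le c$ implies $x_3<3T$ for $j=1,2$.

We claim that $\mathcal L:=\{x\mid\psi(x,G(x))\le c\}$ is bounded. Let $x\in\mathcal L$. Put $j=1$ if $x_2\le2$ and $j=2$ otherwise. If $x_3\ge3T(1+|x_2-2|)$, then $G(x)=A^j(x)$, contrary to the choice of $T$. Therefore
$$x_3<3T(1+|x_2-2|)\qquad\text{and}\qquad G(x)=B^j(x).$$
By Property 2, $x$ lies within a fixed distance of the solution set of NCP($B^j$). This bounds $|x_1|$ and $|x_i|$ for $i\ge4$, and it bounds $x_2$ and $x_3$ from below. It also bounds $x_2$ from above when $j=2$, while $x_2\le2$ when $j=1$. The displayed inequality then bounds $x_3$ from above, and the claim follows.

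Since $0\in\mathcal L$, the function $\psi(x,G(x))$ has a global minimizer $\bar x$. As $G_1\le-2$, statement (13) applies at $(\bar x,G(\bar x))$. For each unit vector $e_i$ and $t\to0$,
$$0\le tu_i+v^T\big(G(\bar x+te_i)-G(\bar x)\big)+o(|t|).$$
The mapping $G$ does not depend on $x_i$ for $i=1$ or $i\ge4$. So $u_i=0$ for these indices, and $v_1=0$ by (13). Only $G_1$ depends on $x_3$. So $u_3=0$, and then $v_3=0$. Only $G_1$ and $G_3$ depend on $x_2$, so $u_2=0$. Thus $u=0$, contradicting (13). □

Note also that $\Psi$ is designed for $P_0$-problems, and our results do not contain those of [4, 12] outside this class. For instance, if $n=1$ and $F(x)=1-x$, then $\Psi(x)\le2e^{-x}$ for $x>1$.

## 3 Convergence Results

Since $\Phi=\Phi_\lambda$ near $S$, the local behaviour of the semismooth Newton method in [5] is unchanged. Globally, the results of Section 2 give $\Psi$ the two properties on which Polyak's analysis of the gradient method [16] rests. No growth condition on $F$ or $F'$ is required.

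**Theorem 12** *Let $F$ be an $LC^1$ $P_0$-function, and let $x^*$ be an R-regular solution of NCP($F$). Then there are constants $0<\mu<L$ such that $\nabla\Psi$ is Lipschitzian on $\mathbb R^n$ with constant $L$ and*
$$\|\nabla\Psi(x)\|^2\ge2\mu\,\Psi(x)\quad\text{for all }x\in\mathbb R^n.$$
*For every $x^0\in\mathbb R^n$ and $\alpha\in(0,1/L]$, the iterates $x^{k+1}=x^k-\alpha\nabla\Psi(x^k)$ satisfy*
$$\|x^k-x^*\|^2\le\frac{c_2}{c_1}(1-\alpha\mu)^k\,\|x^0-x^*\|^2,$$
*where $c_1,c_2$ are the constants from Theorem 7.*

**Proof.** By Theorem 7, $S=\{x^*\}$. By Proposition 2 and Corollary 9, $\Psi-N^2$ is an $LC^1$ function with compact support. Together with Lemma 1, this shows that $\nabla\Psi$ is globally Lipschitzian.

Consider the quotient $\|\nabla\Psi\|^2/\Psi$ on $\mathbb R^n\setminus\{x^*\}$. Near $x^*$ it is bounded away from zero by (12), since $\Psi=\Psi_\lambda$ there. For large $\|x\|$ we have $x^T\nabla\Psi(x)=2N(x)^2$ and $\|x\|\le2\sqrt n\,N(x)$, so the quotient is at least $1/n$. On the remaining compact set it is continuous, and it is positive by Theorem 3. This gives $\mu$, which we may take smaller than $L$.

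The descent lemma now yields
$$\Psi(x^{k+1})\le\Psi(x^k)-\tfrac\alpha2\|\nabla\Psi(x^k)\|^2\le(1-\alpha\mu)\Psi(x^k),$$
and the two-sided bound of Theorem 7 completes the proof. □

The step size and the rate do not depend on the starting point. They do depend on $F$ and may be small. We have not tested $\Psi$ numerically and make no claim about its practical performance.
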